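\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Testing Time Series with Memory over Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko and Astola gave consistent tests of level $\alpha$ for four hypotheses about Markov sources, but over infinite alphabets they had to assume that the source is i.i.d. We treat sources with memory $m$.

For countable alphabets we obtain tests for all four problems, based on any universal code. The goodness-of-fit test (for a Markov null) and the serial independence test are consistent against all stationary ergodic alternatives. The independence and homogeneity tests are consistent against Markov alternatives of order $m$. For homogeneity, two different sources must share an $m$-block; at small levels this is unavoidable.

The main result concerns testing, from one sample over an uncountable standard Borel alphabet, whether the source is Markov of order at most $m\ge1$. We construct a single test of level $\alpha$ that is consistent against every stationary ergodic source against which some level-$\alpha$ test has power above $\alpha$ at some sample size. The remaining sources are exactly those whose $m$-blocks are a function of a stationary Markov chain, the function being one-to-one along almost every trajectory. No mixing or smoothness is assumed.
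\end{abstract}

\textbf{keywords} hypothesis testing, Markov order, infinite alphabet, universal coding, stationary and ergodic source, exchangeability.

\section{Introduction}

Ryabko and Astola \cite{RA} showed how a universal code yields tests of goodness-of-fit, serial independence, independence and homogeneity. Their tests are designed to keep the Type I error below $\alpha$ at every sample size while the Type II error tends to zero. They handle an infinite alphabet through finite partitions. Since a quantized Markov chain may have infinite memory, their theorem for infinite alphabets (Theorem 5 of \cite{RA}) covers i.i.d.\ sources only.

Later work went beyond this theorem in several ways. D.~Ryabko and B.~Ryabko \cite{RR} solved the goodness-of-fit problem for real-valued stationary ergodic sources. Morvai and Weiss gave a strongly consistent test of the i.i.d.\ hypothesis for such sources \cite{MW2}. They also gave a consistent estimator of the Markov order over a countable alphabet \cite{MW1}, which comes without a finite-sample level. D.~Ryabko \cite{R} gave a criterion for the existence of consistent level-$\alpha$ tests over finite alphabets.

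Tests of the Markov property for real-valued series, such as \cite{CH}, are asymptotic and assume mixing and smoothness. Some obstruction is to be expected. For i.i.d.\ data with a density, no valid test of conditional independence has power above its level \cite{SP}, and the difficulty is governed by coincidences among the values of the conditioning variable \cite{KNBW}. To our knowledge, the alternatives against which the Markov property can be tested over a general alphabet have not been identified. We identify them here.

\subsection{The main idea of the approach}

Consider the hypothesis that a real-valued series is a Markov chain of order one. Call a maximal string of equal letters a run. If the chain stays at $y$ with probability $p$, then a run of $y$ has length one with probability $1-p$ and length two with probability $p(1-p)$. So in a stationary chain, runs of length two are on average no more frequent than runs of length one. A source which emits every new value exactly twice violates this inequality, even if its marginal law has no atoms. To see the violation we record which observations are equal, in addition to the partition cells that contain them.

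An inequality between means is not yet a test, because the chain may mix arbitrarily slowly. Suppose, however, that a chain started at some state could build up a large expected excess. Restarting it from that state again and again would give a stationary chain which violates the inequality. This observation leads to a Hoeffding bound that holds for all Markov chains at once. Our test checks all inequalities of this kind, and we prove that it misses nothing that another test could find.

\subsection{Description of the problems}

Let $M_\infty(A)$ be the set of stationary ergodic sources over $A$, and let $M_m(A)$ consist of those which are Markov of order at most $m$. The number $m$ is given. The problems are those of \cite{RA}.

In goodness-of-fit testing (\emph{id}) the null hypothesis is that the source is a given $\pi\in M_m(A)$. In serial independence testing (\emph{SI}) it is that the source belongs to $M_m(A)$. In both problems the alternative is the rest of $M_\infty(A)$.

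In independence testing (\emph{ind}) we have $A=A_1\times\dots\times A_d$, and the source is known to lie in $M_m(A)$. The null hypothesis is that the $d$ components of a letter are conditionally independent given the preceding $m$ letters.

These three problems are considered for one sample $x_1\ldots x_t$. In homogeneity testing (\emph{hom}) there are $r$ independent samples from sources in $M_m(A)$, and the null hypothesis is that the sources coincide.

\subsection{Main results}

Theorem 1 removes the i.i.d.\ restriction for countable alphabets in all four problems, and its tests can use any universal code. The homogeneity test no longer needs samples of comparable lengths. It does need two different sources to share an $m$-block, and we show that at small levels every test needs this.

Theorem 2, the main result, settles serial independence testing from one sample for uncountable standard Borel alphabets and every $m\ge1$. We define a class of \emph{pseudo-Markov} sources. One test of level $\alpha$ rejects every stationary ergodic source outside this class, almost surely from some time on. Against a source inside the class, no test of level $\alpha$ has power above $\alpha$ at any sample size. So the set of alternatives covered by the test cannot be enlarged by even one source.

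\subsection{Outline of the paper}

Section 2 gives the definitions and three lemmas. Sections 3 and 4 treat countable and uncountable alphabets. Section 5 contains examples on both sides of the boundary, and Section 6 discusses the scope of the results. The proofs are collected in the Appendix.

\section{Definitions and Auxiliary Results}

\subsection{Sources, return words and codes}

All alphabets and state spaces are standard Borel, and $A^*$ is the set of nonempty finite words over $A$. The \emph{blocks} of a sequence $x_1x_2\ldots$ are $b_i=x_i\ldots x_{i+m-1}$. An \emph{$m$-chain} is a process with an arbitrary law of $b_1$, in which the law of $x_{i+m}$ given the earlier letters is a fixed Borel kernel evaluated at $b_i$. Thus $M_m(A)$ is the set of stationary ergodic $m$-chains. We put $\omega_i=1/(i(i+1))$, so that $\sum_{i\ge1}\omega_i=1$, and $\log=\log_2$.

Let $A$ be countable and $v\in A^m$, and let $i_1<i_2<\dots$ be the indices with $b_i=v$. The \emph{return words} of $v$ are
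$$w_k=x_{i_k+m}\ldots x_{i_{k+1}+m-1},\qquad k\ge1 .$$
For $m=0$ they are just the letters. Suppose that $\tau\in M_\infty(A)$ and $\tau(v)>0$. Then $v$ occurs infinitely often, and under $\tau(\cdot\,|\,b_1=v)$ the return words form a stationary ergodic sequence; this is the standard fact about induced transformations, see \cite{Sh}. By stationarity and a union bound over $i_1$, every almost sure property of this sequence also holds under $\tau$. If $\tau\in M_m(A)$, the return words are i.i.d.\ by the strong Markov property.

A code $\varphi$ is assumed to be defined over every finite alphabet and to satisfy the Kraft inequality $\sum_y2^{-|\varphi(y)|}\le1$, where $y$ runs over the words of any fixed length. It is \emph{universal} if $|\varphi(y_1\ldots y_n)|/n$ converges almost surely to the entropy rate, for each stationary ergodic source over a finite alphabet.

\subsection{Scores and pseudo-Markov sources}

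In this subsection $A$ is uncountable and $m\ge1$. A \emph{score} of length $n>m$ is a Borel function $g:A^n\to[0,1]$. We write
$$g_i=g(x_i\ldots x_{i+n-1}),\qquad s(g)=\sup_{\pi\in M_m(A)}E_\pi\, g_1 .$$

\textbf{Lemma 1.} \emph{For every score $g$ of length $n$, every $m$-chain $P$, every $T\ge1$ and every $u>0$,}
$$P\Big\{\sum_{i=1}^T\big(g_i-s(g)\big)\ge 2n+u\Big\}\le\exp\Big(-\frac{u^2}{8n^2T}\Big).$$

The proof ends with a familiar martingale decomposition, as in \cite{GO}. There the corrector is bounded by uniform ergodicity. Here it is bounded by optimal stopping and the restart argument.

Fix finite Borel partitions $\Lambda_1,\Lambda_2,\ldots$ of $A$, each refining the previous one, which together separate points. A score is \emph{elementary} if its values are rational and, for some $k$, it depends only on the cells of $\Lambda_k$ containing $x_1,\ldots,x_n$ and on which of the blocks $b_1,\ldots,b_{n-m+1}$ are equal. There are countably many elementary scores.

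\textbf{Definition.} \emph{A stationary source $\tau$ is pseudo-Markov (of order $m$) if there are a stationary first-order Markov chain $(Z_i)$ on some space $E$ and a Borel map $f:E\to A^m$ such that $(f(Z_i))$ has the law of $(b_i)$ under $\tau$ and, with probability 1,}
\begin{equation}\label{faith}
f(Z_i)=f(Z_j)\ \Longrightarrow\ Z_i=Z_j\qquad\text{for all } i,j .
\end{equation}

Without (\ref{faith}) every stationary source would qualify. The condition allows $f$ to merge states, provided that merged states do not meet in one trajectory. Sources in $M_m(A)$ are pseudo-Markov, with $Z_i=b_i$.

\textbf{Lemma 2.} \emph{If a stationary source $\tau$ satisfies $E_\tau g_1\le s(g)$ for every elementary score $g$, then $\tau$ is pseudo-Markov.}

The hidden state built in the proof is a random law of the future, in the spirit of Knight's prediction process \cite{Kn}. We obtain it from exchangeability on a tree; compare \cite{AP}.

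\subsection{Path measures}

A \emph{path measure} on $E$ is a measure $\mu$ on $E^*$ whose restriction to each $E^k$ is
\begin{equation}\label{pm}
a(dz_1)\,K(z_1,dz_2)\cdots K(z_{k-1},dz_k)\,e(z_k).
\end{equation}
Here $a$ is a finite measure, $K$ is a kernel, $e\ge0$ is Borel, and $K(z,E)+e(z)\le1$. The total mass $\|\mu\|$ is then finite. We allow the zero measure.

Suppose that $E$ is countable and that arbitrary nonnegative weights $a,K,e$ give (\ref{pm}) a finite total mass. Then they define a path measure, which can be written with $a(E)=\|\mu\|$. To see this, drop the states which occur in no word of positive mass. Let $h(z)\in(0,\infty)$ be the total mass obtained with $a=\delta_z$, and replace the weights by $a(z)h(z)$, $K(z,z')h(z')/h(z)$ and $e(z)/h(z)$. This is Doob's transform, and we call the result the \emph{normal form}.

Let $f:E\to Y$ be Borel. We call $f(z)$ the \emph{label} of $z$ and apply $f$ to words letter by letter. The map $f$ is \emph{faithful} for $\mu$ if, in $\mu$-almost every word, states with equal labels are equal. The measure $\mu$ \emph{avoids} $S\subset Y$ if $\mu$-almost no word has a label in $S$.

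\textbf{Lemma 3.} \emph{Let $\mu$ be a path measure on $E$, let $f:E\to Y$ be faithful for $\mu$, and let $\mu$ avoid a countable set $S\subset Y$. Let $G\ge0$ be a bounded Borel function on $Y^*$ which vanishes on words longer than $T$. Then for each $\delta>0$ there is a path measure $\nu$ on a countable subset of $Y\setminus S$ such that}
$$\|\nu\|\le\|\mu\|,\qquad\int G\,d\nu\ge\int G\circ f\,d\mu-\delta .$$

\section{Tests for a Countable Alphabet}

We quantize the return words instead of the letters. Under the null hypothesis they are i.i.d., and quantization preserves this. The reduction of a Markov chain to its return words is classical; see, for example, \cite{DF}.

Enumerate $A^*$. Put $[w]_j=w$ if $w$ is among the first $j$ words, and let $[w]_j$ be one extra symbol otherwise. For each $v\in A^m$ and $j\ge1$ we define a \emph{derived sequence} $y_1y_2\ldots$ over a finite alphabet, together with a closed set $F$ of distributions on that alphabet.

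\begin{itemize}
\item[\emph{id}:] $y_k=[w_k]_j$. The set $F$ consists of the law of $y_1$ under $\pi$; it is empty if $\pi(v)=0$.
\item[\emph{SI}:] $y_k=[w_k]_j$, and $F$ consists of all distributions.
\item[\emph{ind}:] $y_k$ is the first letter of $w_k$, where in each component all values but the first $j$ are merged. The set $F$ consists of the product distributions.
\item[\emph{hom}:] For each pair of samples, with return words $w_k$ and $w'_k$, we put $y_k=([w_k]_j,[w'_k]_j)$. The set $F$ consists of the distributions $p\times p$.
\end{itemize}

In each problem, list the derived sequences as $y^1,y^2,\ldots$, with sets $F_1,F_2,\ldots$. Let $t$ be the total sample length. The test is as follows.

\emph{The null hypothesis is rejected if, for some $i\le t$ and some $n\ge1$ such that the return words defining $y^i_1\ldots y^i_n$ have been observed,
\begin{equation}\label{t1}
-\log\,\sup_{p\in F_i}\prod_{k=1}^np(y^i_k)-|\varphi(y^i_1\ldots y^i_n)|>\log\frac1{\alpha\,\omega_i\,\omega_n}.
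\end{equation}
Otherwise it is accepted.} The supremum over an empty set is taken to be 0.

\textbf{Theorem 1.} \emph{Let $A$ be finite or countable, $m\ge0$ and $\alpha\in(0,1)$.}

\emph{i) In each of the four problems and for every code $\varphi$, the probability under the null hypothesis that the test ever rejects is at most $\alpha$.}

\emph{ii) Let $\varphi$ be universal and let the alternative hold. In the homogeneity problem, assume also that two different sources give positive probability to the same block. Then with probability 1 the test rejects once all samples are long enough. In particular, the Type II error tends to 0.}

\emph{iii) In the homogeneity problem, if no two different sources give positive probability to the same block, then every test of level $\alpha$ has power at most $r^r\alpha$, whatever the sample lengths.}

\emph{Comment.} Part iii) applies to finite alphabets too, so Theorem 4 of \cite{RA} needs the same proviso. For example, for the constant sources $000\ldots$ and $111\ldots$ with $m=1$, the pooled empirical entropy is zero and the test given there never rejects.

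\section{Uncountable Alphabet}

Now let $A$ be uncountable, for instance $\mathbb R^d$, and let $m\ge1$. There may be no block of positive probability, so return words no longer suffice. List the elementary scores as $g^1,g^2,\ldots$, with lengths $n_1,n_2,\ldots$. We test serial independence as follows.

\emph{Given $x_1\ldots x_t$, the null hypothesis is rejected if, for some $j\le t$ with $n_j\le t$,
\begin{equation}\label{t2}
\sum_{i=1}^{t-n_j+1}\big(g^j_i-s(g^j)\big)\ \ge\ 2n_j+n_j\sqrt{8t\,\ln\frac1{\alpha\,\omega_j\,\omega_t}}\,.
\end{equation}
Otherwise it is accepted.} We denote this test by $\mathbf T(m,\alpha)$.

\textbf{Theorem 2.} \emph{Let $A$ be an uncountable standard Borel space, $m\ge1$ and $\alpha\in(0,1)$.}

\emph{i) For every $m$-chain, stationary or not, the probability that $\mathbf T(m,\alpha)$ ever rejects is at most $\alpha$.}

\emph{ii) If $\tau\in M_\infty(A)$ is not pseudo-Markov of order $m$, then with $\tau$-probability 1 the test rejects for all large $t$. In particular, the Type II error tends to 0. This remains true if $\alpha$ is replaced by $e^{-ct}$, for some $c=c(\tau)>0$.}

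\emph{iii) If $\tau\in M_\infty(A)$ is pseudo-Markov of order $m$, then for every $n$, every Borel (possibly randomized) test based on $x_1\ldots x_n$ with Type I error at most $\alpha$ on $M_m(A)$ has power at most $\alpha$ against $\tau$.}

\emph{Comment.} Parts ii) and iii) form a dichotomy. Suppose that some level-$\alpha$ test, even one designed for $\tau$, has power above $\alpha$ at one sample size. Then the fixed test $\mathbf T(m,\alpha)$ is consistent against $\tau$. Moreover, the set of alternatives it detects does not depend on the partitions $\Lambda_k$.

\section{Examples}

The next statement locates three families of sources over $A=[0,1]$ relative to the boundary.

\textbf{Claim.} \emph{a) A stationary source in which, almost surely, no block occurs twice is pseudo-Markov.}

\emph{b) A stationary ergodic source concentrated on countably many letters is pseudo-Markov only if it belongs to $M_m(A)$.}

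\emph{c) Let i.i.d.\ uniform values be repeated $R_1,R_2,\ldots$ times, where the $R_k\ge1$ are i.i.d., have finite mean and are independent of the values. The stationary version of this source is pseudo-Markov of order one if and only if the law of $R_1$ is a mixture of geometric laws.}

By a), no valid test has power above its level against a source whose finite-dimensional laws have densities. This is a time series counterpart of \cite{SP}. By b), the test $\mathbf T(m,\alpha)$ is consistent against every discrete alternative, without being told its support.

In c) the marginal law is always uniform, and both cases occur. If $R_1$ is uniform on $\{1,2,3\}$, the source is detected. If its law is a proper mixture of two different geometric laws, the source is not Markov of order one, yet no valid test can reveal this.

\section{Conclusion}

Over a countable alphabet, memory is no obstacle to the approach of \cite{RA}. Over an uncountable one, partitions together with the pattern of equal blocks suffice to detect every detectable violation of the Markov property.

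In general, the existence of a nontrivial test is governed by closed convex hulls of the hypotheses \cite{LRR}. For i.i.d.\ data, sequential testability can be characterized through scores of finite blocks \cite{Ram}. Theorem 2 is related to both results. What it adds is that finite scores suffice for the Markov hypothesis despite arbitrarily slow mixing, that one countable family of scores serves all alternatives, and that the undetectable sources have an explicit description.

The results have the following limits. The test of Theorem 2 is not based on a code, and we give no efficient way to compute the constants $s(g)$. Any upper bounds for them preserve its level. Part iii) concerns one sample and tests valid on all of $M_m(A)$, so it does not conflict with tests that assume smoothness. Independence and homogeneity over uncountable alphabets are not treated here.

\section{Appendix. Proofs}

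\textit{Proof} of Lemma 1. Put $\gamma_i=g_i-s(g)\in[-1,1]$. Write $E_b$ for expectation for the given chain started from $b_1=b$, and let $\bar\gamma(b)=E_b\gamma_1$ and $KV(b)=E_bV(b_2)$. Fix $\eta\in(0,1)$. By the contraction principle there is a bounded Borel function $V$ on $A^m$ with
\begin{equation}\label{V}
V=\max\{0,\ \bar\gamma+(1-\eta)KV\}.
\end{equation}
We first show that $V\le2n$.

Start the chain from a block $v$ with $V(v)>0$. Let $\sigma\le\infty$ be the first $i$ with $V(b_i)=0$. Let $N$ be independent of the chain, with $\Pr\{N\ge i\}=(1-\eta)^{i-1}$ for $i\ge1$. Iterating (\ref{V}) and using the Markov property gives
\begin{equation}\label{V2}
V(v)=E_v\sum_{i<\sigma}(1-\eta)^{i-1}\bar\gamma(b_i)=E_v\sum_{i\le\min(\sigma-1,N)}\gamma_i .
\end{equation}
Only countably many letters occur in this chain with positive probability. As $A$ is uncountable, we can choose a letter $\#$ which almost surely does not occur. Put $\kappa=\min(\sigma,N)$, and concatenate independent copies of the word $x_1\ldots x_{\kappa+m-1}\#$.

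The resulting process is an $m$-chain. After a block $b$ without $\#$, it emits $\#$ with probability 1 if $V(b)=0$ and with probability $\eta$ if $V(b)>0$; otherwise it follows the original kernel. After a block ending in $\#v_1\ldots v_j$, where $0\le j<m$, it emits $v_{j+1}$.

This process is regenerative, and its cycle length $\kappa+m$ has finite mean. Hence it has a stationary ergodic version $\pi$, obtained by averaging its shifts over a cycle \cite{As}. Whether position $i$ belongs to the first cycle is determined by the earlier letters, so $\pi$ is an $m$-chain with the same kernel. Thus $\pi\in M_m(A)$. If $\gamma'_i$ denotes $\gamma_i$ computed on the concatenated process, then
\begin{equation}\label{cyc}
E\sum_{i=1}^{\kappa+m}\gamma'_i=E(\kappa+m)\,\big(E_\pi g_1-s(g)\big)\le0 .
\end{equation}
Since $n>m$, the sums on the right of (\ref{V2}) and on the left of (\ref{cyc}) share their terms with $i\le\kappa+m-n$. Each has at most $n$ further terms. So $V(v)\le2n$.

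Now (\ref{V}) gives $\bar\gamma\le V-KV+2n\eta$. For any initial law, therefore,
$$\sum_{i=1}^T\gamma_i\le2n+2n\eta T+D+D',$$
where
$$D=\sum_{i=1}^T\big(V(b_{i+1})-KV(b_i)\big),\qquad D'=\sum_{i=1}^T\big(\gamma_i-\bar\gamma(b_i)\big).$$
The terms of $D$ are martingale differences with conditional range at most $2n$. By Hoeffding's lemma, $Ee^{\lambda D}\le e^{\lambda^2n^2T/2}$. Within each residue class modulo $n$, the terms of $D'$ are martingale differences with conditional range at most 1. H\"older's inequality over the $n$ classes gives $Ee^{\lambda D'}\le e^{\lambda^2nT/8}$.

Apply the Cauchy--Schwarz inequality and then let $\eta\to0$. For $\lambda>0$ this yields
$$E\exp\Big(\lambda\Big(\sum_{i=1}^T\gamma_i-2n\Big)\Big)\le e^{2\lambda^2n^2T}.$$
Markov's inequality with $\lambda=u/(4n^2T)$ completes the proof.

\medskip
\textit{Proof} of Lemma 2. Sending a letter to the sequence of its cells identifies $A$ with a Borel subset of the compact space $\bar A=\prod_k\Lambda_k$. Put $Y=\bar A^m$. For a source $\rho$, let $\hat\rho$ be the joint law of the blocks $(b_i)$ and of the indicators $\epsilon_{ij}=\mathbf 1\{b_i=b_j\}$. It is a measure on $Y^{\mathbb N}\times\{0,1\}^{\mathbb N\times\mathbb N}$, which is a countable product of finite sets.

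A continuous function on this space is a uniform limit of rational-valued functions of finitely many coordinates. After an increasing affine change, such functions give elementary scores. By the assumption and the Hahn--Banach theorem, $\hat\tau$ lies in the weakly closed convex hull of $\{\hat\pi:\pi\in M_m(A)\}$. Choose finite mixtures $\pi_l$ of sources from $M_m(A)$ with $\hat\pi_l\to\hat\tau$.

Let $\mathbb T$ be the tree of finite words over $\mathbb N$, with root $o$; the children of $u$ are $u1,u2,\ldots$. For each $l$ we define blocks $(B_u)_{u\in\mathbb T}$ as follows. Draw a component of the mixture $\pi_l$, and draw $B_o$ from its stationary block law. Recursively, draw the blocks at the children of $u$ independently, by one step of that component from $B_u$. Record also the indicators $\epsilon_{ij}$ of equality between the $i$-th and $j$-th blocks of the ray $B_o,B_1,B_{11},\ldots$.

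By compactness, along a subsequence these laws converge weakly to a law $Q$ on $Y^{\mathbb T}\times\{0,1\}^{\mathbb N\times\mathbb N}$. Write $\mathbf B_u=(B_{uw})_{w\in\mathbb T}$ for the subtree at $u$, and $1^k$ for the word of $k$ ones. The law $Q$ has four properties.

\begin{itemize}
\item[(P1)] The ray and the indicators have joint law $\hat\tau$. In particular, almost surely $\epsilon_{1,k+1}=1$ if and only if $B_o=B_{1^k}$.
\item[(P2)] $\mathbf B_1$ has the same law as $\mathbf B_o$.
\item[(P3)] For each $u$, the law of $(B_w)_{w\in\mathbb T}$ is invariant under finite permutations of the subtrees $\mathbf B_{u1},\mathbf B_{u2},\ldots$.
\item[(P4)] For $k\ge1$, on the event $\{\epsilon_{1,k+1}=1\}$ the subtrees $\mathbf B_j$ ($j\ge2$) and $\mathbf B_{1^kj}$ ($j\ge1$) together form an exchangeable family.
\end{itemize}

Property (P1) follows from the choice of $\pi_l$. The other three hold for every $l$. For (P4), note that given the component and the ray up to $1^k$, the listed subtrees are independent, and they have a common law when $B_o=B_{1^k}$. These three properties pass to the limit, because the maps involved are continuous and the event in (P4) is both open and closed.

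We use de Finetti's theorem in the following form \cite{Ka}. Suppose that the joint law of $(\xi,\xi_1,\xi_2,\ldots)$ is invariant under finite permutations of the $\xi_j$. Then their empirical measures converge almost surely to a random measure $\nu$, and given $(\xi,\nu)$ the $\xi_j$ are i.i.d.\ with law $\nu$.

By (P3), the weak limit $\nu_u=\lim_NN^{-1}\sum_{j\le N}\delta_{\mathbf B_{uj}}$ exists almost surely. Thus $(B_u,\nu_u)=H(\mathbf B_u)$ for a Borel map $H$ which does not depend on $u$. Define
$$Z_{k+1}=H(\mathbf B_{1^k})\quad(k\ge0),\qquad f(b,\nu)=b .$$
By (P2) the sequence $(Z_k)$ is stationary. By (P1) the sequence $(f(Z_k))$ has the required law. In particular it lies in $A^m$ almost surely, and we may redefine $f$ elsewhere.

Let $u=1^k$, and let $\xi$ be the collection of all $B_w$ such that $w$ is not a strict descendant of $u$. An empirical limit does not change when the first child is omitted. Hence $Z_1,\ldots,Z_k$ are functions of $\xi$, and so is $B_u$. By (P3) and de Finetti's theorem, the law of $\mathbf B_{u1}$ given $(\xi,\nu_u)$ is $\nu_u$. So the law of $Z_{k+2}$ given $Z_1,\ldots,Z_{k+1}$ is $\nu_u\circ H^{-1}$. That is, $(Z_k)$ is a Markov chain with kernel $(b,\nu)\mapsto\nu\circ H^{-1}$.

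Finally, two infinite subfamilies of an exchangeable family have the same empirical limit. By (P1) and (P4), the equality $B_o=B_{1^k}$ therefore implies $\nu_o=\nu_{1^k}$ almost surely. This is (\ref{faith}) for $i=1$, and stationarity gives it for all $i,j$.

\medskip
\textit{Proof} of Lemma 3. We use induction on $T$. If $T=0$ or $\mu=0$, take $\nu=0$. Otherwise we proceed in four steps.

\emph{Step 1: fixing the first state and the last exit.} Suppose that $\mu$ is a sum or an integral of finite measures. Then some nonzero part $\mu'$, which can be chosen outside any null set of parts, satisfies
$$\frac{\int G\circ f\,d\mu'}{\|\mu'\|}\ge\frac{\int G\circ f\,d\mu}{\|\mu\|}.$$
It suffices to prove the conclusion for $\mu'$ and all $\delta$, and then to rescale. Decomposing by the first state, we may thus assume that $a=\delta_z$. Faithfulness and avoidance of $S$ are retained.

Let $C$ be the set of states $c$ such that $K^i(z,\{c\})>0$ and $K^j(c,\{z\})>0$ for some $i,j\ge0$. This set is countable and contains $z$. Every word starting with $z$ splits uniquely as
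$$c_1w_1c_2w_2\ldots c_kw_k,$$
where $c_i\in C$ and the $w_i$ are possibly empty words over $E\setminus C$. We call $w_1,\ldots,w_{k-1}$ the \emph{gaps} and $w_k$ the \emph{tail}.

For fixed $c_1,\ldots,c_k$, the measure $\mu$ is a product over the gaps and the tail. An empty gap between $c$ and $c'$ has weight $K(c,\{c'\})$. The nonempty gaps have the path measure $\mu_{cc'}$ on $E\setminus C$ with initial measure $K(c,\cdot)$, kernel $K$ (both restricted to $E\setminus C$) and final weight $K(\cdot,\{c'\})$. The tail is described in the same way, with $e$ in place of $K(\cdot,\{c'\})$.

Decompose once more, by the value of $c_k$ and by whether the tail is empty. We obtain a part $\mu'$ in which $c_k=c^*$ is fixed and the tail has a nonzero measure $\theta$. Either $\theta$ is a path measure on $E\setminus C$, or it is carried by the empty word.

\emph{Step 2: consequences of faithfulness.} Any state of $C$ leads to any other with positive weight in a suitable fixed number of steps. Take a finite list of items, each being a state of $C$ or a piece $cwc'$ with $w$ distributed according to $\mu_{cc'}$. Join $z$, the items and $c^*$ by such connecting words, and append a tail. The concatenation is one-to-one and carries the product measure to a measure dominated by $\mu$. So faithfulness and avoidance of $S$ hold for almost all choices of the items and the tail. This gives three facts.

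\begin{itemize}
\item[(a)] $f$ is one-to-one on $C$, and $f(C)\cap S=\emptyset$.
\item[(b)] $f$ is faithful for $\theta$, and $\theta$ avoids $S\cup f(C)$.
\item[(c)] $f$ is faithful for $\mu_{cc'}$, and $\mu_{cc'}$ avoids \emph{every} countable set of labels.
\end{itemize}

Only the last assertion needs more argument. Suppose that the set $W$ of words containing a given label has positive $\mu_{cc'}$-measure. For $w\in W$, let $y(w)$ be the first state with that label. Using two pieces $cwc'$ and $cw'c'$ as items, we get $y(w)=y(w')$ for almost all pairs in $W\times W$. So $y$ equals a constant $y_0\notin C$ almost everywhere on $W$. But then $K^i(c,\{y_0\})>0$ and $K^j(y_0,\{c'\})>0$ for some $i,j$. This puts $y_0$ in $C$, a contradiction.

\emph{Step 3: splitting the gaps.} Keep $\mu_{cc'}$ for a finite set of pairs with $\mu_{cc'}\ne0$, and replace it by zero for the other pairs. By monotone convergence we can do this so that $\int G\circ f\,d\mu'$ decreases by at most $\delta/3$.

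Write each retained $\mu_{cc'}$ as a sum of $N$ copies of $\mu_{cc'}/N$. Call these copies \emph{slots}, and let $\rho_1,\ldots,\rho_J$ be their images under $f$. Let $\rho_0$ be the image of $\theta$. The integral of $G$ now expands as a sum of terms, in each of which every nonempty gap is assigned a slot. Let $\Gamma(\rho_0,\ldots,\rho_J)$ be the sum of the terms that use no slot twice.

A word on which $G\ne0$ has at most $T$ gaps, so at most a fraction $T^2/N$ of its assignments repeat a slot. For large $N$, therefore,
$$\Gamma(\rho_0,\ldots,\rho_J)\ge\int G\circ f\,d\mu'-2\delta/3 .$$

\emph{Step 4: replacing the tail and the slots.} As a function of one argument $\rho_j$, the quantity $\Gamma$ has the form $\mathrm{const}+\int G_j\,d\rho_j$. Here $G_j\ge0$ is Borel and vanishes on words longer than $T-1$. As long as no mass exceeds its original value, $G_j$ is bounded by $\|\mu'\|\sup G$ divided by the original mass of $\rho_j$.

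By the induction hypothesis we can replace $\rho_0,\rho_1,\ldots,\rho_J$, in this order, by path measures $\nu_0,\ldots,\nu_J$ on countable sets $Y_0,\ldots,Y_J$. No mass increases, and each replacement lowers $\Gamma$ by at most $\delta/(3J+3)$. An empty tail is left as it is, with $Y_0=\emptyset$. By (b), we can take $Y_0$ disjoint from $S\cup f(C)$. By (c), for $j\ge1$ we can take $Y_j$ disjoint from $S\cup f(C)\cup Y_0\cup\dots\cup Y_{j-1}$.

Let $\nu$ be the measure assembled from the new pieces, with repeated slots allowed again. Then $\|\nu\|\le\|\mu'\|$. Since $G\ge0$, also
$$\int G\,d\nu\ge\Gamma(\nu_0,\ldots,\nu_J)\ge\int G\circ f\,d\mu'-\delta .$$

It remains to see that $\nu$ has the form (\ref{pm}) on the countable set $f(C)\cup Y_0\cup\dots\cup Y_J$, which does not meet $S$. We list the weights; by (a) and disjointness they do not conflict.
\begin{itemize}
\item The initial measure is $\delta_{f(z)}$, and the step from $f(c)$ to $f(c')$ has weight $K(c,\{c'\})$.
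\item If slot $j$ belongs to the pair $(c,c')$, then $Y_j$ is entered from $f(c)$ with the initial weights of $\nu_j$, is traversed with its kernel, and is left for $f(c')$ with its final weights.
\item The set $Y_0$ is entered from $f(c^*)$ and traversed in the same way, and the final weights of $\nu$ are those of $\nu_0$. If the tail is empty, the only final weight is $e(c^*)$, at $f(c^*)$.
\end{itemize}
As $\nu$ has finite mass, it is a path measure.

\medskip
\textit{Proof} of Theorem 1. i) Under the null hypothesis, a derived sequence $y^i$ is either almost surely empty or i.i.d.\ with a law in $F_i$. A word $y$ of length $n$ which satisfies (\ref{t1}) therefore has probability at most $\alpha\omega_i\omega_n2^{-|\varphi(y)|}$. Sum over $y$ using the Kraft inequality, and then over $n$ and $i$.

ii) Consider a derived sequence which is stationary and ergodic (after the conditioning of Section 2.1), with marginal law $q$ and entropy rate $h_\infty$. Let $q_n$ be the empirical law of $y_1\ldots y_n$. Write $h$ for entropy and $\mathrm{KL}$ for the Kullback--Leibler divergence. Divided by $n$, the left side of (\ref{t1}) is almost surely
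$$h(q)-h_\infty+\inf_{p\in F}\mathrm{KL}(q_n\|p)+o(1).$$
We have $h(q)\ge h_\infty$, with equality only for i.i.d.\ sequences. If $q\notin F$, the infimum stays away from zero, because $F$ is closed. The right side of (\ref{t1}) is $O(\log n)$. So it suffices to find a derived sequence, for a block of positive probability, which is not i.i.d.\ with a law in its set $F$.

\emph{SI.} Suppose that there is none. Letting $j$ grow, we see that the return words of every $v$ with $\tau(v)>0$ are i.i.d.\ given $b_1=v$. In the two-sided extension of $\tau$, the two-sided sequence of return words is stationary given $b_1=v$, so it is i.i.d.\ too. Hence $(x_i)_{i\le m}$ and $(x_i)_{i>m}$ are independent given $b_1=v$. Since $A$ is countable, such blocks $v$ have total probability 1. So $\tau\in M_m(A)$, contrary to the assumption.

\emph{id.} Take $v$ with $\tau(v)>0$. If $\pi(v)=0$, then $F$ is empty and we are done. Otherwise, if no $j$ works, then $\tau(\cdot\,|\,b_1=v)=\pi(\cdot\,|\,b_1=v)$. Distinct ergodic sources are mutually singular, so this forces $\tau=\pi$.

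\emph{ind.} Take $v$ with $\tau(v)>0$ for which the law of the next letter is not a product. The product formula fails at some letter, and it still fails after merging if $j$ is large.

\emph{hom.} Take a block shared by two different sources. As in the case \emph{id}, the two laws of its return words differ. So for large $j$ the derived sequence is i.i.d.\ with a law $p\times p'$, where $p\ne p'$.

iii) Let $\tau_1,\ldots,\tau_r$ be the sources and put $\bar\pi=r^{-1}\sum_k\tau_k$. A block determines the source it came from, so $\bar\pi$ is a stationary $m$-chain. Let $\rho$ be an i.i.d.\ source with full support. Let $\pi_\eta$ be the stationary $m$-chain whose law on $A^{m+1}$ is that of $(1-\eta)\bar\pi+\eta\rho$. It is irreducible, so $\pi_\eta\in M_m(A)$.

As $\eta\to0$, we have $\pi_\eta(x)\to\bar\pi(x)$ for each word $x$ with $\bar\pi(x)>0$. Hence the laws of words of any fixed length converge in total variation. A test of level $\alpha$ thus rejects with probability at most $\alpha$ under $\bar\pi\times\dots\times\bar\pi$. This measure dominates $r^{-r}\tau_1\times\dots\times\tau_r$, which gives the bound.

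\medskip
\textit{Proof} of Theorem 2. i) By Lemma 1, the inequality (\ref{t2}) has probability at most $\alpha\omega_j\omega_t$. Sum over $j$ and $t$.

ii) By Lemma 2 there is a $j$ with $\Delta=E_\tau g^j_1-s(g^j)>0$. By the ergodic theorem, the left side of (\ref{t2}) is almost surely $\Delta t+o(t)$. The right side is $o(t)$ for fixed $\alpha$, and it is $n_jt\sqrt{8c}+o(t)$ for $\alpha=e^{-ct}$. So any positive $c<\Delta^2/(8n_j^2)$ will do.

iii) Let $g:A^n\to[0,1]$ be the rejection probability of the test. Adding unused letters, we may assume that $n>m$. Then $g$ is a score and $s(g)\le\alpha$. Suppose, for a contradiction, that $E_\tau g_1>s(g)$.

For $t\ge n$, let $\mathcal R_t$ be the set of words $x_1\ldots x_t$ with
$$\sum_{i=1}^{t-n+1}\big(g_i-s(g)\big)\ge2n+n\sqrt{8t\ln(2/\omega_t)}\,,$$
and let $\mathcal R_t$ be empty for $t<n$. The ergodic theorem gives $\tau(\mathcal R_t)\to1$. Lemma 1 holds for all Borel scores, so
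\begin{equation}\label{half}
\sum_tP(\mathcal R_t)\le1/2\qquad\text{for every $m$-chain }P .
\end{equation}

Let $(Z_i)$ and $f$ be as in the Definition, and let $K$ be the kernel of $(Z_i)$. Let $\mu$ be the path measure whose initial measure is the law of $Z_1$, whose kernel is $(1-\eta)K$ and whose final weight is $\eta$. It is the law of $Z_1\ldots Z_N$ for an independent geometric $N$ of mean $1/\eta$. By (\ref{faith}), $f$ is faithful for $\mu$.

Put $G(b_1\ldots b_k)=1$ if $k\le T$ and $b_1,\ldots,b_k$ are the successive blocks of a word in $\mathcal R_{k+m-1}$, and put $G=0$ otherwise. Choosing $\eta$ small and then $T$ large, we get $\int G\circ f\,d\mu>3/4$. Lemma 3, with $S=\emptyset$, gives a path measure $\nu$ on a countable set of blocks with $\|\nu\|\le1$ and $\int G\,d\nu>1/2$.

Write $\nu$ in normal form, with weights $a',K',e'$. Then $a'$ and each row of $K'$ have mass at most 1, and $e'\le1$. Delete the steps between blocks that cannot follow each other in a sequence of letters. Complete $a'$ and the rows to probability distributions, using only possible steps. This defines an $m$-chain $P$ under which each word $x$ has probability at least the $\nu$-mass of its sequence of blocks. Therefore $\int G\,d\nu\le\sum_tP(\mathcal R_t)$, which contradicts (\ref{half}). Hence $E_\tau g_1\le s(g)\le\alpha$.

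\medskip
\textit{Proof} of the Claim. a) The sequence $Z_i=(x_i,x_{i+1},\ldots)$ is a stationary Markov chain with a deterministic kernel. It determines $b_i$, and (\ref{faith}) holds because no block is repeated.

b) Let $\tau(v)>0$ and condition on $f(Z_1)=v$. By (\ref{faith}), the occurrences of $v$ are exactly the returns of the hidden chain to $Z_1$. So the return words are i.i.d.\ given $Z_1$, and hence exchangeable. They are also ergodic, so they are i.i.d. As in the case \emph{SI} of Theorem 1, it follows that $\tau\in M_m(A)$.

c) Suppose that $\Pr\{R_1=k\}=\int p^{k-1}(1-p)\,\lambda(dp)$. Let the hidden state be a pair $(y,p)$. It is kept with probability $p$, and is otherwise replaced by an independent pair with $y$ uniform and $p$ drawn from $\lambda$. This chain has a stationary law proportional to $(1-p)^{-1}dy\,\lambda(dp)$, whose mass is $ER_1<\infty$. The map $f(y,p)=y$ produces the source and satisfies (\ref{faith}).

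Conversely, let the source be pseudo-Markov. By (\ref{faith}), its runs are the runs of the hidden chain. The first complete run begins at a stopping time, and its length has the law of $R_1$. Given the hidden state $z$ at that time, this length is geometric with holding probability $K(z,\{z\})$. So the law of $R_1$ is a mixture of geometric laws.

\end{document}
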